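# A Short Proof of the Cyrus–Lessard Robust Stability Theorem, with a Corrected Completeness Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Cyrus and Lessard equates two properties of a system defined on a semi-inner product space: a closed-loop gain bound that is uniform over a class of sector-bounded uncertainties, and a strictly complementary sector condition. The known proofs of necessity use either the S-lemma or worst-case signals built from a matrix factorization. We show that it is enough to rescale one fixed input, apply it with both signs, and add the two resulting inequalities. A projection handles negative semidefinite sectors, and the system need not be linear. Necessity requires a rich enough class, for instance one in which every pair of signals in the sector lies on a sector-bounded member. A counterexample shows that the hypotheses originally placed on the class do not suffice. We determine exactly which classes give the equivalence for every linear system.

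## 1 Introduction

We study a fixed system $G$ connected to an uncertain system $\Phi$ through the equations

$$e_1=u_1+y_2, \tag{1a}$$
$$y_2=\Phi e_2, \tag{1b}$$
$$e_2=u_2+y_1, \tag{1c}$$
$$y_1=Ge_1. \tag{1d}$$

The question is whether a single bound $\|y\|\le\gamma\|u\|$ holds for every $\Phi$ in a given sector.

The small-gain, passivity, and conic sector theorems [11] give such a bound when $G$ lies strictly inside the complementary sector. Cyrus and Lessard [2, Thm. 1] formulated this condition for relations on a semi-inner product space. They stated that it is also necessary when $G$ is linear and the systems belong to a *complete* and *feedback-invariant* class.

**Main contribution.** We give a short, self-contained proof of this theorem in corrected form (Theorem 1), for an arbitrary relation $G$. The idea is as follows. Let $q$ be the quadratic form of the sector. A gain bound over the whole sector says that each point $z$ of the inverse graph of $G$ is the center of a ball, of radius proportional to $\|z\|$, on which $q<0$. Fix a small vector $v$ with $q(v)>0$. For $\|z\|>0$, the parallelogram law gives

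$$q(z)+q(v)\|z\|^2=\tfrac12\,q\big(z+\|z\|v\big)+\tfrac12\,q\big(z-\|z\|v\big)<0,$$

which is the strict sector condition on $G$. When no such $v$ exists, a projection gives the same conclusion.

A correction cannot be avoided, because **the necessity half of [2, Thm. 1] is false as printed** (Example 5). Completeness provides a system through any given pair of signals, but that system may violate the sector bound elsewhere. There are two natural repairs: impose the sector bound only on the signals in the loop, or require the interpolating system to be sector-bounded. Theorem 1 covers both.

Section 3 identifies the weakest hypothesis on the class that gives the equivalence for all linear $G$. Section 4 records a by-product: when $q$ takes a positive value, the gain bound need only be tested on one line of inputs.

**Related work.** The closest work is the sequel [3] by the same authors. It removes the linearity assumption, separates the signal-level statement from the question of interpolation, and notes that interpolation can fail. The statement of our Theorem 1 is therefore essentially theirs [3, Thm. 1 and §2.3]. Our contribution to it is the proof of necessity, which Table 1 compares with the earlier ones.

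**Table 1:** Proofs of necessity. Here $M$ is the sector matrix and $z=(G\xi,\xi)$.

| Proof | $G$ | Tool for indefinite $M$ | Perturbation of $z$ | Semidefinite $M$ |
|---|---|---|---|---|
| [2, App. A] | linear | S-lemma adapted from [4], proof omitted | not explicit | not treated separately |
| [3, App. A.1] | any | factorization $M=P^*JP$ with $J=\operatorname{diag}(1,-1)$, then estimates in the new coordinates | $\varepsilon P^{-1}JPz$ | set aside as trivial or vacuous |
| Appendix A | any | parallelogram law | $\pm\lVert z\rVert v$ with $v$ fixed | proved |

Converse theorems for dynamical systems use the same two earlier tools: the S-lemma in [6] and $J$-spectral factorization in [5].

Several ingredients below are standard. Reading a gain bound as a distance between graphs is the graph separation viewpoint of Safonov [9] and Teel [10], and our change of variables also appears in [3]. Sufficiency is the usual Cauchy–Schwarz estimate, as in [2, 3, 8]. Our necessity estimate can be read as a square-root error bound for one quadratic constraint. Bounds of that kind were studied by Luo and Sturm [7], although we do not use their results.

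## 2 Main result

**Semi-inner products.** Let $\mathcal X$ be a real vector space with a symmetric positive semidefinite bilinear form $\langle\cdot,\cdot\rangle$, and put $\|x\|^2:=\langle x,x\rangle$. The Cauchy–Schwarz and triangle inequalities hold in this setting [1]. We call $\mathcal X$ *nontrivial* if some $x$ has $\|x\|>0$.

On $\mathcal X^2$ we use $\langle x,x'\rangle:=\langle x_1,x_1'\rangle+\langle x_2,x_2'\rangle$, and a matrix $A\in\mathbb R^{2\times2}$ acts by $(Ax)_i:=A_{i1}x_1+A_{i2}x_2$. Matrix inequalities carry over to $\mathcal X^2$, since $A=B^{\mathsf T}B$ gives $\langle x,Ax\rangle=\|Bx\|^2\ge0$.

For a symmetric $M\in\mathbb R^{2\times2}$ with spectral norm $m$, write

$$q(x):=\langle x,Mx\rangle .$$

From $M^2\preceq m^2I$ and Cauchy–Schwarz, we have

$$|\langle x,Mx'\rangle|\le m\|x\|\,\|x'\|. \tag{2}$$

**Relations.** A *relation* is a subset of $\mathcal X^2$. It is *linear* if it is closed under linear combinations. Equations (1b) and (1d) mean $(e_2,y_2)\in\Phi$ and $(e_1,y_1)\in G$. The *inverse graph* of $G$ is

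$$\Gamma:=\{(y_1,e_1):(e_1,y_1)\in G\}.$$

A relation $\Phi$ is *sector-bounded* if $q(w)\ge0$ for all $w\in\Phi$.

As in [2], a class $\mathcal C$ of relations is *complete* if each $w\in\mathcal X^2$ lies in some member of $\mathcal C$. It is *feedback-invariant* if, for all $G,\Phi\in\mathcal C$ and $i,j\in\{1,2\}$, the pairs $(u_i,y_j)$ arising from solutions of (1) form a member of $\mathcal C$. We call $\mathcal C$ ***$M$-complete*** if each $w$ with $q(w)\ge0$ lies in some sector-bounded member of $\mathcal C$.

> **Theorem 1 (Main result).** Let $\mathcal X$ be a nontrivial semi-inner product space and $M\in\mathbb R^{2\times2}$ a symmetric matrix. Let $G$ be any relation and $\mathcal C$ any class of relations. Consider the following statements.
>
> **(i)** There is a symmetric $N\in\mathbb R^{2\times2}$ with $M+N\prec0$ and $\langle z,Nz\rangle\ge0$ for all $z\in\Gamma$.
>
> **(ii)** There is $\gamma>0$ such that, for every sector-bounded $\Phi\in\mathcal C$, all solutions of (1) satisfy $\|y\|\le\gamma\|u\|$.
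>
> **(iii)** There is $\gamma>0$ such that all solutions of (1a), (1c), (1d) with $q(e_2,y_2)\ge0$ satisfy $\|y\|\le\gamma\|u\|$.
>
> Then (i) $\iff$ (iii) $\implies$ (ii). If $\mathcal C$ is $M$-complete, all three are equivalent.

**Proof.** The full argument is in Appendix A.

**Remark 2.** Items (i) and (ii) are the two items of [2, Thm. 1]. For a complete class, (iii) is exactly (ii) with the sector inequality required only of the pair $(e_2,y_2)$ in the loop. The proof in [2] replaces (ii) by (iii) before invoking the S-lemma. Under that reading, Theorem 1 gives the original theorem with no added hypothesis, and it uses neither linearity nor feedback invariance.

**Remark 3.** The proof also covers the complex spaces allowed in [3]. Take $M$ and $N$ Hermitian, use conjugate transposes, and take the real part of the cross term in (4).

## 3 Specializing the main result

The class $\mathcal C$ matters only for the implication (ii) $\implies$ (iii). We now examine when that implication holds.

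### 3.1 Classes giving necessary and sufficient results

Let $q(w)\ge0$. Each of the following classes has a sector-bounded member through $w$, and so is $M$-complete.

- **All relations.** Take $\Phi=\{w\}$.
- **All linear relations.** Take $\Phi=\mathbb Rw$.
- **All maps $\mathcal X\to\mathcal X$, provided $M\npreceq0$.** The nonempty open cone $\{a\in\mathbb R^2:a^{\mathsf T}Ma>0\}$ contains a vector $(1,k)$. Set $\Phi w_1=w_2$, and $\Phi x=kx$ for $x\ne w_1$.

The first two classes are treated in [3, Prop. 1 and Thm. 2].

For linear $G$, interpolation is needed only approximately and up to scale. Let $W$ be the union of the sector-bounded members of $\mathcal C$. The following result is proved in Appendix B.

**Proposition 4 (exact hypothesis).** Fix $\mathcal X$, $M$, and $\mathcal C$ as in Theorem 1. Items (i) and (ii) are equivalent for every linear relation $G$, whether or not it belongs to $\mathcal C$, if and only if

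$$\inf_{t\in\mathbb R,\;w\in W}\|tw-w_0\|=0\quad\text{whenever } q(w_0)\ge0\text{ and }\|w_0\|>0. \tag{3}$$

### 3.2 Classes giving sufficient-only results

Our first example meets every hypothesis of [2, Thm. 1].

**Example 5 (completeness is not enough).** Let $\mathcal X=\mathbb R$ and $\mathcal C=\{Z,F\}$, where $Z=\mathbb R\times\{0\}$ and $F=\mathbb R^2$. The class is complete because it contains $F$. In any loop formed from its members, $u$ is unconstrained, and each $y_j$ is either zero or unconstrained. Hence the class is feedback-invariant.

Take the linear system $G=Z$ and the passivity sector

$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The only sector-bounded member of $\mathcal C$ is $Z$. It gives $y=0$, so (ii) holds. However, (i) requires $N_{22}\ge0$ because $(0,1)\in\Gamma$, and $N_{22}<0$ because $M+N\prec0$. So (i) fails.

The same failure occurs for a class of practical interest.

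**Example 6 (causal operators).** Let $\mathcal X$ be the space of real sequences, with $\langle x,x'\rangle=\sum_{k=0}^Tx[k]x'[k]$ for a fixed $T\ge1$. Let $\mathcal C$ be the causal operators and $M=\operatorname{diag}(1,-1)$. Define a causal linear $G$ by $(G\xi)[1]=\xi[0]$ and $(G\xi)[k]=0$ for $k\ne1$.

A unit impulse at time $0$ gives $z\in\Gamma$ with $q(z)=0$ and $\|z\|>0$. Whenever $M+N\prec0$, we get $\langle z,Nz\rangle=\langle z,(M+N)z\rangle<0$. So (i) fails.

Now let $\Phi$ be causal and sector-bounded, so that $\|\Phi\xi\|\le\|\xi\|$. Truncating $\xi$ after time $0$ shows that $|(\Phi\xi)[0]|\le|\xi[0]|$. In the loop, $y_1[0]=0$, and hence $|y_2[0]|\le|u_2[0]|$. Therefore

$$\|y_1\|=|u_1[0]+y_2[0]|\le2\|u\|,\qquad \|y_2\|\le\|u_2\|+\|y_1\|\le3\|u\|.$$

Thus (ii) holds with $\gamma=4$ for every $T\ge1$. Letting $T\to\infty$ shows that the necessity half of the $\ell_2$ specialization [2, Cor. 5] also needs a further hypothesis. This agrees with the discussion of time invariance in [3, §3].

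## 4 Single-input result

When $M\npreceq0$, the test input in our proof has a fixed direction, independent of $G$ and of the signals in the loop. This gives a stronger converse with an explicit multiplier, proved in Appendix C.

**Corollary 7 (one line of inputs).** In the setting of Theorem 1, let $v\in\mathcal X^2$ satisfy $\|v\|=1$ and $q(v)>0$. Suppose the bound in (iii) holds with gain $\gamma$ for inputs of the form $u=t(-v_2,v_1)$, $t\in\mathbb R$. Then (i) holds with

$$N=-M-\frac{q(v)}{(1+\gamma)^2}\,I .$$

Consequently (iii) holds for all inputs, possibly with a larger gain.

## 5 Conclusion

At the level of signals, necessity of the complementary sector condition follows from the parallelogram law, or from one projection when $M\preceq0$. The equivalence passes to any $M$-complete class of uncertainties. It holds for all linear systems exactly when the class satisfies (3), and completeness together with feedback invariance does not guarantee this.

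## A Proof of Theorem 1

Item (iii) implies (ii), because a sector-bounded $\Phi$ forces $q(e_2,y_2)\ge0$. If $\mathcal C$ is $M$-complete, every such pair lies in a sector-bounded member of $\mathcal C$, so (ii) implies (iii). It remains to prove (i) $\iff$ (iii). We restate these two items as follows.

**(a)** There is $\eta>0$ such that $q(z)\le-\eta\|z\|^2$ for all $z\in\Gamma$.

**(b)** There is $c>0$ such that $\|z\|\le c\|h\|$ whenever $z\in\Gamma$, $h\in\mathcal X^2$, and $q(z+h)\ge0$.

Item (i) gives (a) for any $\eta>0$ with $M+N\preceq-\eta I$, and (a) gives (i) with $N=-M-\eta I$.

Next, solutions of (1a), (1c), (1d) correspond bijectively to pairs $z=(y_1,e_1)\in\Gamma$ and $h=(u_2,-u_1)\in\mathcal X^2$. Under this correspondence,

$$z+h=(e_2,y_2),\qquad \|h\|=\|u\|,\qquad \|z-y\|=\|u_1\|\le\|u\|.$$

So (iii) and (b) are equivalent, the constant growing by at most $1$ in either direction.

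**Sufficiency:** (a) $\implies$ (b). If $z\in\Gamma$ and $q(z+h)\ge0$, then (a) and (2) give

$$0\le q(z)+2\langle z,Mh\rangle+q(h)\le-\eta\|z\|^2+2m\|z\|\|h\|+m\|h\|^2. \tag{4}$$

When $\|z\|>\|h\|$, this yields $\eta\|z\|\le3m\|h\|$. Hence (b) holds with $c=\max\{1,3m/\eta\}$.

**Necessity:** (b) $\implies$ (a). By (2), $\|z\|=0$ implies $q(z)=0$, so we need only consider $z\in\Gamma$ with $\|z\|>0$.

Suppose $M\npreceq0$. Fix $v$ with $q(v)>0$, for example $v=(a_1x,a_2x)$ with $a^{\mathsf T}Ma>0$ and $\|x\|>0$. Rescale it so that $c\|v\|<1$. Both vectors $h=\pm\|z\|v$ satisfy $c\|h\|<\|z\|$, so (b) forces $q(z+h)<0$ for both. Adding the two inequalities cancels the cross terms:

$$0>q\big(z+\|z\|v\big)+q\big(z-\|z\|v\big)=2q(z)+2q(v)\|z\|^2. \tag{5}$$

This is (a) with $\eta=q(v)$.

Suppose instead $M\preceq0$. Let $\Pi\in\mathbb R^{2\times2}$ be the orthogonal projector onto the range of $M$, so that $M\preceq-\mu\Pi$ for some $\mu>0$. Since $M(z-\Pi z)=0$, we may take $h=-\Pi z$ in (b). Then

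$$q(z)\le-\mu\|\Pi z\|^2\le-\frac{\mu}{c^2}\|z\|^2 .\qquad\blacksquare$$

## B Proof of Proposition 4

By the change of variables in Appendix A, with $w=z+h$, item (ii) is equivalent to the existence of $c\ge1$ such that

$$\|z\|\le c\|w-z\|\qquad\text{for all }z\in\Gamma,\ w\in W. \tag{6}$$

Assume (3), and let $G$ be linear and satisfy (ii). Since $\Gamma$ is closed under scaling, the inequality in (6) extends to nonzero multiples of elements of $W$. It also holds whenever $\|w\|=0$, because $c\ge1$. By (3) and the triangle inequality, it therefore holds for every $w$ with $q(w)\ge0$. This is (b), so (i) follows. The reverse implication is part of Theorem 1.

Now assume that (3) fails at $w_0$. Choose $\delta>0$ with $\|tw-w_0\|\ge\delta\|w_0\|$ for all $t\in\mathbb R$ and $w\in W$. Let $G$ be the linear relation with $\Gamma=\mathbb Rw_0$. For $s\ne0$ and $w\in W$,

$$\|w-sw_0\|=|s|\,\|s^{-1}w-w_0\|\ge\delta\|sw_0\|.$$

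Thus (6) holds, and so does (ii). But (a) fails at $z=w_0$, so (i) fails. $\blacksquare$

## C Proof of Corollary 7

The input $u=t(-v_2,v_1)$ corresponds to $h=tv$. The hypothesis therefore gives (b), with $c=1+\gamma$, for all $h\in\mathbb Rv$. These are the only perturbations used to derive (5). Applying that step to $sv$, for $0<s<1/c$, gives $q(z)\le-s^2q(v)\|z\|^2$ on $\Gamma$. Letting $s\to1/c$ yields the stated $N$, and Theorem 1 then gives (iii). $\blacksquare$

## References

Statement numbers in [2] and [3] refer to the arXiv versions.

[1] J. B. Conway. *A Course in Functional Analysis*. Springer, 1990.

[2] S. Cyrus and L. Lessard. Unified necessary and sufficient conditions for the robust stability of interconnected sector-bounded systems. In *IEEE Conf. Decision and Control*, pages 7690–7695, 2019. arXiv:1809.08742.

[3] S. Cyrus and L. Lessard. Generalized necessary and sufficient robust boundedness results for feedback systems. *IEEE Trans. Autom. Control*, 68:5693–5698, 2023. arXiv:2101.01900.

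[4] M. R. Hestenes. *Optimization Theory: The Finite Dimensional Case*. Wiley, 1975.

[5] S. Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. *IEEE Trans. Autom. Control*, 66(8):3695–3701, 2021. arXiv:1905.10600.

[6] S. Z. Khong and A. J. van der Schaft. On the converse of the passivity and small-gain theorems for input–output maps. *Automatica*, 97:58–63, 2018.

[7] Z.-Q. Luo and J. F. Sturm. Error bounds for quadratic systems. In *High Performance Optimization*. Kluwer, 2000. doi:10.1007/978-1-4757-3216-0_16.

[8] M. J. McCourt and P. J. Antsaklis. Control design for switched systems using passivity indices. In *Amer. Control Conf.*, pages 2499–2504, 2010.

[9] M. G. Safonov. *Stability and Robustness of Multivariable Feedback Systems*. MIT Press, 1980.

[10] A. R. Teel. On graphs, conic relations, and input-output stability of nonlinear feedback systems. *IEEE Trans. Autom. Control*, 41(5):702–709, 1996.

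[11] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Autom. Control*, 11(2):228–238, 1966.
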